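# INVERTING THRESHOLDED COVARIANCES OF SMOOTH GRAPH SIGNALS WITHOUT COVARIANCE SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph Laplacian $L$ can be estimated in closed form from signals with covariance $L^++\sigma^2I$ by soft thresholding the sample covariance and inverting it. Existing guarantees assume that the rows of the covariance are bounded in $\ell_q$ for some $q<1$. We show that, when weighted degrees are bounded, this forces every connected component to have bounded size. We then ask what thresholding does to the inverse of a covariance that is not sparse. For every attractive, diagonally dominant precision matrix $\Theta$, a threshold $\nu\le\min_i 1/(2\Theta_{ii})$ changes $\Theta_{ij}$ by at most $2\nu\Theta_{ii}\Theta_{jj}$, regardless of dimension and conditioning. Soft thresholding is also the only odd generalized thresholding rule that keeps $L^+$ positive semi-definite whenever no entry lies below $-\nu$. After adding a ridge to the estimator, we obtain guarantees for every finite $q$. At a fixed noise level, it exactly recovers unweighted bounded-degree expanders, and tori of fixed dimension at least three, from $O(\log p)$ signals on $p$ vertices. The earlier analysis asks for order $p^2\log p$.

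## 1. INTRODUCTION

Most methods that infer a graph from smooth signals solve an optimization problem. A simpler route is to discard the small entries of the sample covariance and invert what remains. Yang, Lozano and Ravikumar [1] introduced this approach for Gaussian graphical models. Rabbat [2] adapted it to graph Laplacians observed in noise, and Fattahi and Gómez [3] used it for time-varying networks.

These works rely on the theory of covariance thresholding [4, 5]. If the covariance is approximately sparse, then thresholding estimates it accurately in operator norm, and the inverse is accurate as a consequence. Smooth signals, however, have long-range correlations. We show that their covariance is far from sparse on every large connected graph. The success of the method in the small-world experiment of [2] therefore needs another explanation.

This paper studies the effect of thresholding directly on the inverse. For a Laplacian model, the part of the covariance removed by soft thresholding is large, but its columns are superharmonic. This gives a sharp, dimension-free bound on the change in the inverse of a grounded Laplacian's covariance (Proposition 2). Other thresholding rules do not even preserve positivity (Proposition 3). The bound leads to guarantees for a ridge version of the estimator in which an arbitrarily slow polynomial decay of the ordered covariances replaces sparsity (Proposition 4 and Corollary 1).

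## 2. PROBLEM FORMULATION

Let $L$ be the Laplacian of a connected, undirected, weighted graph on $p\ge2$ vertices. Write $L^+$ for its pseudo-inverse and $\lambda_2$ for its smallest non-zero eigenvalue. As in [2], we observe $n$ independent signals from $\mathcal N(0,\Sigma)$, where

$$\Sigma=L^++\sigma^2I$$

and $\sigma^2\ge0$ is known. Their sample covariance is $S$.

We use $\|\cdot\|_\infty$ for the largest absolute row sum and $\|\cdot\|_{\max}$ for the largest absolute entry. The norms $\|\cdot\|_{\infty,\mathrm{off}}$ and $\|\cdot\|_{1,\mathrm{off}}$ are the maximum and the sum of the absolute off-diagonal entries. The all-ones matrix is $J$. The symbol $\le$ compares matrices entrywise, and $\preceq$ is the semi-definite order. The functions $x_+=\max(x,0)$ and $T_\nu(x)=\operatorname{sign}(x)(|x|-\nu)_+$ act entrywise.

A *grounded Laplacian* is a symmetric positive definite matrix with non-positive off-diagonal entries and non-negative row sums. These are the precision matrices of attractive, diagonally dominant Gaussian models. An example is $L+\mu I$ with $\mu>0$. The inverse of a grounded Laplacian is entrywise non-negative [6].

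**Problem 1.** *When the covariance is not approximately sparse, does the inverse of its soft-thresholded version still approximate the Laplacian?*

## 3. COVARIANCE SPARSITY AND ALTERNATIVES

The guarantees in [1–3] assume that, for some $0\le q<1$,

$$\max_i\sum_j|\Sigma_{ij}|^q\le C_q, \tag{1}$$

where $0^0=0$. This is part of Assumption A3 of [2], where it is described as typical. The next result shows that it is very restrictive.

**Proposition 1.** *For every connected graph, every $\sigma^2\ge0$ and every $0\le q\le1$,*

$$\max_i\sum_j|\Sigma_{ij}|^q\ \ge\ \tfrac18\,p^{1-q}\lambda_2^{-q}.$$

*Proof.* Let $\beta=-\min_{i,j}L^+_{ij}>0$ and $A=\max_i\sum_j(-L^+_{ij})_+$. Rows of $L^+$ sum to zero, so the positive entries of any row also sum to at most $A$.

Choose $i,j$ with $L^+_{ij}=-\beta$. Put $v=-L^+e_i-\frac\beta2\mathbf 1$ and $u=v_+$, and let $U$ be the support of $u$. Then $|U|\le2A/\beta$. On $U$ we have $Lu\le Lv\le1/p$, and off $U$ we have $Lu\le0$. Since the entries of $Lu$ sum to zero,

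$$Lu=\mathbf 1_U/p-y,\qquad y\ge0,\qquad \mathbf 1^\mathsf Ty=|U|/p.$$

Multiply by $L^+$ and read coordinate $j$. Using $u_j=\max_l u_l=\beta/2$, we get

$$\frac\beta2-\frac{\beta|U|}{2p}\ \le\ u_j-\frac{\mathbf 1^\mathsf Tu}p\ \le\ \frac Ap+\frac{\beta|U|}p .$$

Hence $A\ge p\beta/8$. The negative entries of $L^+$ are off-diagonal, so they are entries of $\Sigma$. In the row attaining $A$ they contribute at least $A\beta^{q-1}\ge p\beta^q/8$. Finally, $L^++\beta J$ is non-negative with row sums $p\beta$ and has the eigenvalue $1/\lambda_2$. Thus $p\beta\ge1/\lambda_2$. ∎

The inequality between $A$ and $p\beta$ is akin to the comparisons of mixing parameters in [7, Ch. 4].

If $\|L\|_\infty\le\kappa$, then $\lambda_2\le\kappa$. Applied to each component of a possibly disconnected graph, Proposition 1 shows that (1) with $q<1$ limits components to $(8C_q\kappa^q)^{1/(1-q)}$ vertices. The sample size required by the existing analysis is made explicit in [3] as $n\gtrsim C_q^{2/(1-q)}\log p$. For fixed $\kappa$ and $q$, this is at least of order $p^2\log p$ on every connected graph.

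A better analysis in operator norm cannot help. If $\beta\le\nu\le1/(4\kappa)$, then $T_\nu(L^+)\ge0$ while $L^+\mathbf 1=0$, so

$$\tfrac1p\mathbf 1^\mathsf T\big(T_\nu(L^+)-L^+\big)\mathbf 1\ \ge\ \tfrac1p\operatorname{tr}L^+-\nu\ \ge\ \tfrac1{4\kappa}. \tag{2}$$

Estimators that are not in closed form can avoid (1). CLIME [8] solves $p$ linear programs and attains entrywise error of order $\sqrt{\log p/n}$ for precision matrices with bounded absolute row sums. Kelner *et al.* [9] learn sparse attractive models by greedy regression. Pavez [10] proves that the Laplacian maximum likelihood estimator is consistent in symmetrized Stein loss without sparsity. These results do not address Problem 1.

For general covariance matrices, thresholding can destroy positive definiteness [11], and rules designed to preserve it lose much of the signal [12]. The closest positive result is due to Dellacherie, Martínez and San Martín [13]. They study *potentials*, a class that includes inverses of grounded Laplacians. They show that a non-negative, strictly increasing convex function, applied entrywise to a potential, gives a matrix with positive determinant. The assertion $K\succeq0$ in Proposition 2 is a limiting case of their theorem. To our knowledge, the bound on $K^{-1}$, the converse in Proposition 3, and the statistical guarantees are new.

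## 4. A CLOSED-FORM ESTIMATOR

We modify the estimator of [2] by leaving a variance $\eta>0$ on the diagonal before inverting. The inverse then estimates

$$L_\eta=L(I+\eta L)^{-1},$$

and the identity $L=L_\eta(I-\eta L_\eta)^{-1}$ removes the resulting bias. Ghosh *et al.* [14] pass through the same transformation with a different first stage.

Given a bound $\kappa\ge\|L\|_\infty$, a threshold $\nu$ and a ridge $\eta$, set $\gamma=16\kappa^2\nu$ and compute:

1. $B=\big(T_\nu(S)-(\sigma^2-\eta)I\big)^{-1}$;
2. $\widetilde B=T_\gamma(B)$;
3. $P=\widetilde B(I-\eta\widetilde B)^{-1}$;
4. $\widehat L_{ij}=\min(P_{ij}+8\gamma,0)$ for $i\ne j$, and $\widehat L_{ii}=-\sum_{j\ne i}\widehat L_{ij}$.

With $\eta=0$, the first two steps have the form used in [2]. The procedure needs two matrix inversions. Since $0\preceq L-L_\eta\preceq\eta L^2$, one may instead stop after the first, at the price of an additional entrywise error of at most $\eta\kappa^2$.

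## 5. THEORETICAL GUARANTEES

We state the results first and prove them in Secs. 5.1–5.3. The first answers Problem 1 for grounded Laplacians.

**Proposition 2.** *Let $\Theta$ be a grounded Laplacian, $G=\Theta^{-1}$, $\nu\ge0$ and $K=T_\nu(G)$. Then $0\preceq K\preceq2G$. If $\nu<\min_iG_{ii}$, then $K$ is positive definite and*

$$\big|(K^{-1})_{ij}-\Theta_{ij}\big|\ \le\ \frac{\nu\,\Theta_{jj}}{G_{ii}-\nu}\qquad\text{for all }i,j. \tag{3}$$

*In that case the two Kullback–Leibler divergences between $\mathcal N(0,G)$ and $\mathcal N(0,K)$ sum to at most $\frac12\sum_i\nu/(G_{ii}-\nu)$.*

Because $G_{ii}\ge1/\Theta_{ii}$, the right side of (3) is at most $2\nu\Theta_{ii}\Theta_{jj}$ when $\nu\le1/(2\Theta_{ii})$. Equality holds in (3) when $\Theta$ is diagonal and $i=j$.

Diagonal dominance cannot be dropped. For an integer $a\ge2$, consider the Gaussian Markov field on a star with $(a+1)^2$ leaves, unit variances, and center-to-leaf correlation $1/a$. It is attractive and has $\Theta_{ii}\le4$. At $\nu=a^{-2}$, the thresholded covariance has the eigenvalue $1-a^{-2}-(a+1)(a^{-1}-a^{-2})=0$.

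The choice of rule matters too. Following [5], call $f$ a *generalized thresholding rule* at level $\nu>0$ if $|f(x)|\le|x|$ and $|f(x)-x|\le\nu$ for all $x$, and $f(x)=0$ for $|x|\le\nu$. Hard thresholding and SCAD are examples. Under (1) with $q<1$, all such rules enjoy the same error bound [5].

**Proposition 3.** *Let $f$ be an odd generalized thresholding rule at level $\nu$. The matrix $(f(L^+_{ij}))_{i,j}$ is positive semi-definite for every connected weighted graph with $\min_{i,j}L^+_{ij}\ge-\nu$ if and only if $f=T_\nu$.*

To treat the estimator, we describe the decay of $L^+$ by two quantities. For an integer $s\ge1$, let $g_s$ be the least $t\ge0$ such that no row of $L^+$ has more than $s$ entries exceeding $t$. Let

$$\rho^2=\max_i\frac1p\sum_j(L^+_{ij})^2 .$$

**A 1.** *The Laplacian satisfies $\|L\|_\infty\le\kappa$.*

**A 2.** *The matrix $S$ is symmetric, and $\|S-\Sigma\|_{\max}\le\epsilon$ for some $\epsilon>0$.*

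**A 3.** *For some integer $s\ge1$,*

$$2\epsilon+\max\{g_s,\ \rho^2/\epsilon\}\le\nu\le\frac1{4\kappa}\qquad\text{and}\qquad4s\epsilon\le\eta\le\frac1{2\kappa}.$$

Assumption A1 bounds the weighted degrees, and the graph may be dense. Assumption A2 is the only property of the data that we use. Assumption A3 asks that at most about $1/(8\kappa\epsilon)$ entries per row survive the threshold, and that $\rho$ be small. The total mass of the discarded entries in a row may grow with $p$.

**Proposition 4.** *Under A1–A3, both inverses in Sec. 4 exist and $\|B-L_\eta\|_{\max}\le16\kappa^2\nu$. Every edge of $\widehat L$ is an edge of $L$, and*

$$\|\widehat L-L\|_{\infty,\mathrm{off}}\le256\,\kappa^2\nu,\qquad\|\widehat L-L\|_{1,\mathrm{off}}\le256\,\kappa^2k\nu,$$

*where $k$ is the number of non-zero off-diagonal entries of $L$.*

A limit of order $1/\epsilon$ on the surviving entries is needed if only A2 is known about $S$. Suppose that $\Sigma_{ii}\le D$, and that more than $p(D+\eta)/\epsilon$ entries of $L^+$ are at least $\nu+\epsilon$. By averaging over signs, some $\chi\in\{\pm1\}^p$ satisfies $\chi^\mathsf T(T_\nu(\Sigma)-(\sigma^2-\eta)I)\chi\le p(D+\eta)$. Form $S$ from $\Sigma$ by subtracting $\epsilon\chi_i\chi_j$ at those entries. The matrix inverted in step 1 then has a negative eigenvalue.

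### 5.1. Proof of Proposition 2

We use one elementary fact repeatedly. Since $\sum_{l\ne j}|\Theta_{jl}|\le\Theta_{jj}$ and the off-diagonal entries are non-positive,

$$v\in[0,a]^p\quad\Longrightarrow\quad|(\Theta v)_j|\le a\,\Theta_{jj}. \tag{4}$$

Let $F=G-K$, so that $F_{ij}=\min(G_{ij},\nu)$. Put $H=\Theta F$. Then

$$\Theta K=I-H.$$

We claim that $H\ge0$. Fix $i,j$. The column $Fe_j$ lies below both $Ge_j$ and $\nu\mathbf 1$, and it agrees at coordinate $i$ with one of them, say $v$. Both vectors satisfy $\Theta v\ge0$. The sign pattern of $\Theta$ gives $H_{ij}\ge(\Theta v)_i\ge0$.

The vector $u=G\mathbf 1$ is positive, and $u^\mathsf TH=\mathbf 1^\mathsf TF\le u^\mathsf T$. Hence the spectral radius of $H$ is at most one. The matrix $I-H$ is similar to the symmetric matrix $G^{-1/2}KG^{-1/2}$, whose eigenvalues therefore lie in $[0,2]$. This proves $0\preceq K\preceq2G$.

Now let $\nu<\min_iG_{ii}$. Then $u^\mathsf TH<u^\mathsf T$ in every coordinate, so the spectral radius is less than one. Thus $K\succ0$ and

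$$K^{-1}=(I+M)\Theta,\qquad M=\sum_{t\ge1}H^t\ge0 .$$

Multiplying by $K$ on the left and $G$ on the right yields $KM=F$. Both $K$ and $M$ are non-negative, so

$$(G_{ii}-\nu)M_{ij}=K_{ii}M_{ij}\le F_{ij}\le\nu .$$

Applying (4) to row $i$ of $M$ proves (3). The sum of the divergences is

$$\tfrac12\operatorname{tr}(K^{-1}G+\Theta K)-p=\tfrac12\operatorname{tr}(M-H)\le\tfrac12\operatorname{tr}M,$$

which gives the last assertion. ∎

The matrix $H$ is a graph analogue of a step of Muller's walk on spheres [15], with level sets of the covariance playing the role of spheres. The proof shows that this walk rarely lands on any given vertex, however long it runs.

### 5.2. Proof of Proposition 3

If no entry of $L^+$ is below $-\nu$, then

$$T_\nu(L^+)=(L^+-\nu J)_+=\lim_{\mu\downarrow0}T_{\nu+1/(p\mu)}\big((L+\mu I)^{-1}\big).$$

This is positive semi-definite by Proposition 2.

Conversely, let $f\ne T_\nu$. Then $f(t)=t-\nu+\xi$ for some $t>\nu$ and $0<\xi\le\nu$. Put $c=\nu-\xi/2$ and $\alpha=c/(t-c)>0$. We build a counterexample from two hypercubes of dimension $b\to\infty$.

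Let $Q$ be the Laplacian of the cube on $N=2^b$ vertices, and let $h_r$ be the entry of $Q^+$ at Hamming distance $r$. Summing a column of $QQ^+=I-J/N$ over the Hamming ball of radius $r$ around its index gives

$$h_r-h_{r+1}=\frac{\Pr\{\mathrm{Bin}(b,1/2)>r\}}{b\binom{b-1}r}.$$

Therefore $h_0-h_1\sim b^{-1}$, $h_1-h_2\sim b^{-2}$, and $h_2-h_b=O(b^{-3})$. For the last estimate, the terms $r=2,b-3$ are $O(b^{-3})$, those between them are $O(b^{-4})$, and the last two are exponentially small. Since rows sum to zero,

$$0\le-h_b\le(h_2-h_b)+\tfrac{b+1}N(h_0-h_b)=O(b^{-3}).$$

It follows that $b^2h_0\sim b$, $b^2h_1\to1$, and $b^2\max_{r\ge2}|h_r|\to0$.

Take two cubes and join every vertex of one to every vertex of the other with weight $\mu/N$, where $\mu=b^2/(4\alpha N)$. The resulting Laplacian $L$ acts as $Q+\mu I$ on vectors summing to zero on each cube. It has eigenvalue $2\mu$ on $z=(\mathbf 1,-\mathbf 1)$. The non-zero eigenvalues of $Q$ are at least $2$, so

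$$\big\|b^2L^+-b^2\operatorname{diag}(Q^+,Q^+)-\alpha zz^\mathsf T\big\|_{\max}\le b^2\mu/4\to0 .$$

By symmetry, $L^+$ takes a common value on the cube edges. Rescale all weights so that this value is exactly $t$. The diagonal entries become $b(t-c+o(1))$. All remaining entries become $\pm c+o(1)$, which lie in $(-\nu,\nu)$ for large $b$.

Let $\chi$ be the $\pm1$ parity vector on the first cube, extended by zero. Then

$$\frac1N\sum_{i,j}\chi_i\chi_jf(L^+_{ij})\le b(t-c+o(1))-bf(t)=-b\big(\xi/2-o(1)\big)<0 .$$

The same bound holds if the diagonal is left unthresholded. ∎

### 5.3. Proof of Proposition 4

By (2), the thresholding bias cannot be treated as a small operator. The following lemma controls it through Proposition 2 and uses an operator bound only for the sampling error.

**Lemma 1.** *Let $\Theta=G^{-1}$ be a grounded Laplacian with all $\Theta_{ii}\le d$, and let $K=T_\tau(G)$ with $0\le\tau\le1/(2d)$. Let $E$ be symmetric with at most $s\ge1$ non-zero entries per row, each of magnitude at most $\delta>0$. If $K\succeq2s\delta I$, then $K+E\succ0$ and*

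$$\|(K+E)^{-1}-\Theta\|_{\max}\le13d^2(\tau+\delta).$$

*Proof.* Whenever $G-Z$ is invertible,

$$(G-Z)^{-1}-\Theta=\Theta Z\Theta+\Theta Z(G-Z)^{-1}Z\Theta. \tag{5}$$

Let $F=G-K$ and $\theta_i=\Theta e_i$. By Sec. 5.1 and (4), the entries of $\Theta F$ lie in $[0,d\tau]$. Another use of (4) gives $\|\Theta F\Theta\|_{\max}\le d^2\tau$. By (3), $\|K^{-1}-\Theta\|_{\max}\le2d^2\tau$. Taking $Z=F$ in (5), we obtain

$$(F\theta_i)^\mathsf TK^{-1}(F\theta_i)\le3d^2\tau. \tag{6}$$

Since $\|\theta_i\|_1\le2d$, we have $\|\Theta E\Theta\|_{\max}\le4d^2\delta$ and $\|E\theta_i\|_2\le2d\sqrt s\,\delta$. Hence

$$(E\theta_i)^\mathsf TK^{-1}(E\theta_i)\le\frac{4d^2s\delta^2}{2s\delta}=2d^2\delta. \tag{7}$$

The operator norm of $E$ is at most $s\delta$, so $K+E\succeq K/2$.

Now take $Z=F-E$ in (5). The first term has entries of magnitude at most $d^2\tau+4d^2\delta$. The second is positive semi-definite, so its entries are bounded by its largest diagonal entry. By $(K+E)^{-1}\preceq2K^{-1}$, (6) and (7), this is at most $4(3d^2\tau+2d^2\delta)$. Adding the two bounds proves the lemma. ∎

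*Step 1: replace $L^+$ by the inverse of a grounded Laplacian.* Put $c=\rho^2/\epsilon$, $\mu=1/(pc)$ and $G_0=(L+\mu I)^{-1}$. The spectral decomposition of $L$ gives

$$0\preceq L^+-(G_0-cJ)\preceq\mu(L^+)^2 .$$

The diagonal of the right side is at most $\mu p\rho^2=\epsilon$, so

$$\|L^+-(G_0-cJ)\|_{\max}\le\epsilon. \tag{8}$$

Also $p\rho^2\ge\frac1p\operatorname{tr}\big((L^+)^2\big)\ge1/(2\kappa^2)$. Thus $\mu\le2\kappa^2\epsilon\le\kappa^2\nu\le\kappa/4$, and the diagonal of $L+\mu I$ is at most $d=3\kappa/4$.

Let $G=G_0+\eta I$. Its inverse is

$$\Theta=\eta^{-1}\Big(I-\big(I+\eta(L+\mu I)\big)^{-1}\Big).$$

The inner inverse is non-negative with row sums $1/(1+\eta\mu)$, so $\Theta$ is a grounded Laplacian. Since $\Theta\preceq L+\mu I$, its diagonal is at most $d$. The map $x\mapsto x/(1+\eta x)$ is 1-Lipschitz on $[0,\infty)$, and applying it to the eigenvalues gives

$$\|\Theta-L_\eta\|_{\max}\le\mu\le\kappa^2\nu. \tag{9}$$

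*Step 2: compare the thresholded matrices.* Set $\tau=\nu+c$ and $\delta=2\epsilon$. By A3, $\tau+\delta\le2\nu\le1/(2d)$.

Let $S'=S-\sigma^2I$. By A2 and (8), $S'$ is entrywise within $2\epsilon$ of $G_0-cJ$. Since $G_0\ge0$ and $c+2\epsilon\le\nu$, every entry of $S'$ is at least $-\nu$. Since $(G_0)_{ii}\ge1/d\ge2\nu$, we also have $S'_{ii}\ge\nu$ and $(G_0)_{ii}\ge\tau$. Consequently,

$$\begin{aligned}\widehat K&:=T_\nu(S)-(\sigma^2-\eta)I=(S'-\nu J)_++\eta I,\\ K&:=T_\tau(G)=(G_0-cJ-\nu J)_++\eta I .\end{aligned}$$

The difference $E=\widehat K-K$ has entries of magnitude at most $\delta$. It vanishes wherever $L^+_{ij}\le g_s$, because there both $S'_{ij}$ and $(G_0)_{ij}-c$ are at most $g_s+\epsilon\le\nu$. So $E$ has at most $s$ non-zero entries per row.

By Proposition 2, $K=T_\tau(G_0)+\eta I\succeq\eta I\succeq2s\delta I$. Lemma 1 now shows that $B=\widehat K^{-1}$ exists. Together with (9), it gives

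$$\|B-L_\eta\|_{\max}\le26d^2\nu+\kappa^2\nu\le16\kappa^2\nu=\gamma .$$

*Step 3: remove the ridge.* The matrix $L_\eta=\eta^{-1}(I-(I+\eta L)^{-1})$ is a Laplacian and $L_\eta\preceq L$, so $\|L_\eta\|_\infty\le\kappa$. Soft thresholding at level $\gamma$ ensures that $|\widetilde B_{ij}|\le|(L_\eta)_{ij}|$ and $\|\widetilde B-L_\eta\|_{\max}\le2\gamma$. In particular $\|\widetilde B\|_\infty\le\kappa$.

As $\eta\kappa\le1/2$, the symmetric matrices $I-\eta\widetilde B$ and $I-\eta L_\eta$ have inverses with $\|\cdot\|_\infty\le2$. The identity

$$P-L=(I-\eta\widetilde B)^{-1}(\widetilde B-L_\eta)(I-\eta L_\eta)^{-1}$$

yields $\|P-L\|_{\max}\le8\gamma$. Therefore $L_{ij}\le\widehat L_{ij}\le\min(0,L_{ij}+16\gamma)$ for $i\ne j$, which proves the remaining assertions. ∎

## 6. EXAMPLES

We now apply Proposition 4 to Gaussian signals.

**Corollary 1.** *Suppose that A1 holds and $\max_i\Sigma_{ii}\le D$. Put $m=n/\log p$, and assume one of the following.*

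*(a) $\lambda_2\ge\lambda>0$ and $n\le p$. Set $r=m^{-1/2}\log m$.*

*(b) Condition (1) holds for some $q\ge1$, and $n\le p^{\min\{1,\,4/(q+1)\}}$. Set $r=m^{-1/(2q)}$.*

*There are constants $C,C'$, depending only on $\kappa$, $D$, and on $\lambda$ or $(q,C_q)$, with the following property. If $m\ge C'$, $\nu=Cr$ and $\eta=1/(2\kappa)$, then the conclusions of Proposition 4 hold with probability at least $1-2/p$. In particular, $\|\widehat L-L\|_{\infty,\mathrm{off}}=O(r)$.*

*Proof.* Take $\epsilon=5D/\sqrt m$. Express each $S_{ij}$ through the sample variances of $X_i+X_j$ and $X_i-X_j$. The bound $\Pr\{|\chi_n^2/n-1|>t\}\le2e^{-nt^2/8}$ for $0<t<1$, applied to these $p^2$ variances, gives A2 with probability at least $1-2/p$.

Take $s=\lfloor1/(8\kappa\epsilon)\rfloor$, which is of order $\sqrt m$. To obtain A3, it suffices to show that $g_s$ and $\rho^2/\epsilon$ are $O(r)$.

In case (a), use $L^+=\int_0^\infty(e^{-tL}-J/p)\,dt$. For any set $U$ of $s+1$ vertices,

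$$\sum_{j\in U}L^+_{ij}\le\int_0^\infty\min\{1,\sqrt{s+1}\,e^{-\lambda t}\}\,dt=\frac{1+\frac12\log(s+1)}\lambda .$$

Thus $g_s=O(r)$. Also $\rho^2\le1/(p\lambda^2)=O(1/m)$.

In case (b), $|L^+_{ij}|\le|\Sigma_{ij}|$ gives $g_s\le(C_q/(s+1))^{1/q}=O(r)$. Moreover, $\rho^2\le D^{2-q}C_q/p$ for $q\le2$, and $\rho^2\le(C_q/p)^{2/q}$ for $q\ge2$. The restriction on $n$ makes each of these $O(m^{-(q+1)/(2q)})=O(\epsilon r)$. ∎

In the examples below, the noise variance is fixed.

**Expanders.** Case (a) covers every family of bounded-degree expanders. The error is within a factor $\log(n/\log p)$ of the rate $\sqrt{\log p/n}$ stated in [2].

**Graphs of dimension greater than two.** Suppose that $(e^{-tL})_{ii}-1/p\le C_0t^{-a/2}$ for all $i$ and $t>0$, with $a>2$. The matrix $e^{-tL}-J/p$ is positive semi-definite. Its rows have $\ell_1$ norm at most $2$ and $\ell_\infty$ norm at most $\min\{1,C_0t^{-a/2}\}$. Hence

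$$\|\Sigma e_i\|_q\le\sigma^2+2\int_0^\infty\min\{1,C_0t^{-a/2}\}^{1-1/q}\,dt,$$

and case (b) applies for every $q>a/(a-2)$.

This includes the torus $\mathbb Z_\ell^a$ for fixed $a\ge3$. Its eigenvalue at frequency $\omega\in(-\ell/2,\ell/2]^a$ is at least $16|\omega|^2/\ell^2$, and

$$\ell^{-a}\sum_{\omega\in\mathbb Z^a\setminus\{0\}}e^{-16t|\omega|^2/\ell^2}=O(t^{-a/2}).$$

**Exact recovery.** For unweighted graphs in these families, the edge set is recovered exactly once $256\kappa^2\nu<1$. For large $p$, this takes $n=O(\log p)$ signals. When $\sigma>0$, no estimator can improve this order. Each signal carries at most $\frac p2\log(D/\sigma^2)$ nats about the graph, while a connected bounded-degree graph has $p!\,e^{-O(p)}$ distinct labellings. Fano's inequality then gives $n=\Omega(\log p)$.

## 7. DISCUSSION

Thresholding the covariance of a smooth signal gives a poor estimate of that covariance in operator norm, yet its inverse can be an accurate entrywise estimate of the Laplacian. The explanation lies in the sign pattern and row sums of the Laplacian, and it depends on the threshold being soft. For expanders and tori of dimension at least three, it lowers the sample size guaranteed for threshold-and-invert estimation from order $p^2\log p$ to the optimal order $\log p$.

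Three limitations remain. First, our sample guarantees use a ridge, so they do not cover the estimator of [2] with $\eta=0$. Second, the rates in Corollary 1 are slower than $\sqrt{\log p/n}$, the rate that linear programming attains for precision matrices [8]. Assumption A2 treats sampling errors as adversarial, and their randomness may allow many more entries per row to be retained. Third, A3 excludes large rings and does not give consistency on two-dimensional grids, where $\rho$ does not tend to zero. The two-dimensional case is of particular interest because it includes the random geometric graphs tested in [2].
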